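\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{A sharp threshold in nonparametric regression for circular responses, and the critical smoothness two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regression of a circular response on a predictor uniformly distributed in $[0,1]^d$ is studied. The errors are i.i.d., with a square integrable density and positive mean resultant length. The regression function lies in a H\"older ball of smoothness $s>1$ whose radius $L$ grows with the sample size $n$, so the mean direction may wind many times. The minimax cosine risk is shown to have a sharp threshold at $n\sim\lambda_cL^{d/s}$. Below it, no estimator is asymptotically better than a random guess. Above it, a fixed improvement is attained. In every dimension, $\lambda_c>0$ if and only if $s>2$. For small $n/L^{d/s}$, the exact order of the minimax explained variation is derived when $s\neq2$. For $s=2$, upper and lower bounds of stretched exponential type, with different exponents, are given.
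\end{abstract}

\section{Introduction}

Wind directions, animal headings and the phase of a wave are observed only modulo $2\pi$. General accounts of such data can be found in \cite{MJ}. When an angle depends on covariates, periodicity has a consequence with no counterpart for real responses. A regression function can be very smooth and still go around the circle many times between neighboring observations. It is then natural to ask how many observations are needed before anything at all can be learned about it.

Parametric models for circular responses were studied by \cite{FL} and \cite{PML}. \cite{DPT} proposed smoothing the sine and the cosine of the response and taking the angle of the result. \cite{MV} developed this approach for $\mathbb R^d$-valued predictors and local polynomials, and derived asymptotic biases and variances. For one covariate, \cite{NPR} obtained pointwise minimax lower bounds and a nearly optimal adaptive estimator. \cite{FT} attained the usual uniform rate from noisy modulo samples on a grid. The rates in these works refer to a fixed regression function or a fixed H\"older ball. In that limit the function is almost constant over the smoothing window, and the exponents are the Euclidean ones of \cite{Stone}.

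In this work, the model of \cite{MV} is analyzed, under a uniform random design, with the H\"older radius $L$ allowed to grow with $n$. Its behavior is then far from Euclidean. For each smoothness $s>1$, dimension $d$ and square integrable error density with positive mean resultant length, there is a critical value $\lambda_c$ of the ratio $n/L^{d/s}$. Below $\lambda_c$, the minimax risk converges to that of a random guess, and the sample cannot be reliably distinguished from uniform noise. Above $\lambda_c$, both statements fail. Moreover,
\[
\lambda_c=0\quad\text{if } s\le2,\qquad\qquad 0<\lambda_c<\infty\quad\text{if } s>2,
\]
whatever the dimension. The two derivatives assumed by \cite{MV} for the local constant and local linear estimators are thus exactly the borderline case.

Threshold effects are classical in parametric frequency estimation \citep{RB}, and \cite{Mer} interpreted threshold effects in parameter estimation as phase transitions. The closest nonparametric work concerns detection. \cite{CCH} detected chirps by chaining local polynomial phases through dynamic programming. Partly motivated by this problem, \cite{ACHZ} and \cite{CZ} studied a path of elevated means hidden in a planar lattice of independent Gaussian variables. They showed that elevations tending to zero logarithmically can be detected. Such a path idealizes a Lipschitz frequency, so their results foreshadow the absence of a threshold for $s=2$ and $d=1$. The results below concern estimation in the regression model itself, for all $s>1$ and all $d$. The guiding analogy is with weak and strong disorder for directed polymers \citep{Bol,Lac} and with the criterion of \cite{Har}. For $d\ge2$ the hidden object is a field and not a path, and the impossibility proof rests on a multiscale induction for exponential moments (Lemma \ref{lem:prior}).

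Section \ref{sec:model} introduces the model and the risk criteria. Section \ref{sec:dense} contains two preliminary results. Section \ref{sec:sparse} bounds the risk for sparse samples, and Section \ref{sec:thr} states the threshold theorem. All proofs are collected in the final Appendix.

\section{The circular regression model and its minimax risk}\label{sec:model}

Let $D=[0,1]^d$ and $\mathbb T=[0,2\pi)$. The observations $\{(X_i,\Theta_i)\}_{i=1}^n$ satisfy
\begin{equation}\label{model}
\Theta_i=[m(X_i)+\varepsilon_i]\ (\mathrm{mod}\ 2\pi),\qquad i=1,\dots,n.
\end{equation}
Densities on $\mathbb T$ are taken with respect to the uniform probability measure. Write $p_k=\E e^{\I k\varepsilon_1}$ and $\chi=\sum_{k\ne0}|p_k|^2$. The following assumptions are made.

\begin{enumerate}
\item[(A1)] The $X_i$ are i.i.d., uniform on $D$, and independent of the errors.
\item[(A2)] The errors are i.i.d.\ with density $p$, zero mean direction and mean resultant length $\ell=p_1>0$. Moreover, $\chi\le A\ell^2$ for a constant $A$.
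\end{enumerate}

Every square integrable density with $p_1>0$ satisfies (A2) for some $A$. A single $A$ serves for all von Mises densities with concentration in a bounded interval $(0,\kappa_0]$.

Fix $s>1$ and let $r=\lceil s\rceil-1$. The H\"older ball $\Sigma(L)$ consists of the functions $m\in C^r(D)$ such that
\[
\max_{1\le|\alpha|\le r}|\partial^\alpha m(0)|\le L,\qquad
\max_{|\alpha|=r}|\partial^\alpha m(x)-\partial^\alpha m(y)|\le L\norm{x-y}^{s-r}\quad(x,y\in D).
\]
Functions differing by a constant multiple of $2\pi$ are identified. For $s=2$, the gradient is Lipschitz.

Estimators may be randomized and may depend on $s$, $L$ and $p$. The minimax cosine risk is
\[
R_n=\inf_{\hat m}\sup_{m\in\Sigma(L)}\E_m\int_D\{1-\cos[\hat m(x)-m(x)]\}\,dx .
\]
A uniformly distributed guess has risk $1$, so $R_n\le1$. The regression functions $m_1$ and $m_2$ of the sine and cosine components satisfy $m_2+\I m_1=\ell e^{\I m}$. Their estimation is measured by the \emph{gain} of a complex-valued estimator $\hat u$, and by the \emph{minimax explained variation}:
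\[
G(\hat u,m)=1-\E_m\int_D|\hat u(x)-e^{\I m(x)}|^2dx,\qquad Q_n=\sup_{\hat u}\inf_{m\in\Sigma(L)}G(\hat u,m).
\]
The two criteria are related by
\begin{equation}\label{RQ}
(1-R_n)^2\le Q_n\le2(1-R_n).
\end{equation}
For the first inequality, if $\hat m$ has maximal risk $1-g\le1$, then $\hat u=ge^{\I\hat m}$ has gain at least $g^2$. For the second, project $\hat u$ onto the unit disc and take $\hat m=\arg\hat u\pm\arccos|\hat u|$ with a random sign. Its risk is at most $1-G(\hat u,m)/2$.

The results are expressed in terms of
\[
\mu=n\ell^2,\qquad \rho=\mu L^{-d/s}.
\]
On a cube of side $L^{-1/s}$, the function $m$ is within a constant of a polynomial, and $\rho$ is the effective number of observations in such a cube. By contrast, $m$ can complete a turn over the much shorter distance $2\pi/L$.

In what follows, $P_0$ denotes the law under which the $\Theta_i$ are i.i.d.\ uniform and independent of the design. Unless otherwise stated, $c$, $C$ and their indexed versions are positive constants depending only on $s$, $d$ and $A$. The notation $a\asymp b$ means $cb\le a\le Cb$.

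\section{Properties of the minimax risk}

\subsection{Kernel-type smoothers and dense samples}\label{sec:dense}

The Nadaraya--Watson and local polynomial estimators of the sine and cosine components are linear in $e^{\I\Theta_i}$, provided the bandwidth matrix does not depend on the responses. Such estimators explain a vanishing proportion of the variation when $n=o(L^d)$.

\begin{prop}\label{prop:lin}
Assume (A1)--(A2). Let $\hat u(x)=\sum_iw_i(x)e^{\I\Theta_i}$, where the weights depend only on $x$ and on the design. Then
\[
\inf_{m\in\Sigma(L)}G(\hat u,m)\le\frac{\pi^d}{1-\ell^2}\,\mu L^{-d}.
\]
\end{prop}

A standard entropy argument shows that far fewer observations suffice for other estimators. This preliminary result is needed to show that the threshold is finite.

\begin{prop}\label{prop:dense}
Assume (A1)--(A2), $L\ge1$ and $\rho\ge1$. Then $R_n\le C\rho^{-2s/(2s+d)}$. The bound is attained by maximizing $\sum_i\cos[\Theta_i-\psi(X_i)]$ over a finite set of piecewise polynomials $\psi$. For fixed $s$ and $d$, this takes a number of operations polynomial in $n$.
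\end{prop}

\subsection{Sparse samples}\label{sec:sparse}

When $\rho$ is small, accurate estimation is not expected. The next theorem quantifies how much can still be learned.

\begin{theorem}\label{thm:orders}
Assume (A1)--(A2). There are constants $\rho_0>0$ and $L_0\ge1$, depending only on $s$, $d$ and $A$, such that the following hold whenever $L\ge L_0$ and $\rho\le\rho_0$.
\begin{enumerate}
\item[(a)] If $1<s<2$, then $Q_n\asymp\mu L^{-d}+\rho^{s/(2-s)}$.
\item[(b)] If $s=2$, then
\[
c\Big\{\mu L^{-d}+e^{-C[\rho^{-2}\log(1/\rho)]^{2/d}}\Big\}\le Q_n\le C\Big\{\mu L^{-d}+e^{-c\rho^{-2/(d+1)}}\Big\}.
\]
\item[(c)] If $s>2$, then $Q_n\asymp\mu L^{-d}$. Moreover, for any test of $P_0$ against model \eqref{model} with $m\in\Sigma(L)$, the level plus the maximal type II error is at least $1-CL^{-d(s-2)/(2s)}$.
\end{enumerate}
\end{theorem}

\begin{rem}
The term $\mu L^{-d}$ is what local averaging over cubes of side of order $1/L$ achieves. For fixed $\rho$, it vanishes as $L\to\infty$. The second terms in (a) and (b) do not, and by Proposition \ref{prop:lin} they are then out of reach of linear smoothers. For $s>2$ there is no second term, and no method improves on the order attained by local averaging.
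\end{rem}

\begin{rem}
The value $s=2$ has the following heuristic explanation. If $\nabla m$ were known within $\eta$, the responses could be rotated so that their mean direction is nearly constant on cubes of side $1/\eta$. Pairs of observations sharing a cube would then carry information of order $\mu^2\eta^{-d}$. Describing $\nabla m$ within $\eta$ costs entropy of order $(L/\eta)^{d/(s-1)}$. As $\eta$ grows, the information eventually exceeds the cost if $s<2$, and the two have the same scaling if $s=2$.
\end{rem}

\subsection{The threshold}\label{sec:thr}

For $s>2$, Proposition \ref{prop:dense} and Theorem \ref{thm:orders} show that $Q_n$ passes from a negative power of $L$ to a constant when $n$ is multiplied by a bounded factor. The main result states that this happens at a single point.

\begin{theorem}\label{thm:thr}
Fix $s>1$, $d\ge1$ and an error density $p$, and assume (A1)--(A2). There is $\lambda_c=\lambda_c(s,d,p)\in[0,\infty)$ with the following properties. Let $n\to\infty$ and $L=L_n$, with $n/L^{d/s}\to\lambda\in(0,\infty)$.
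\begin{enumerate}
\item[(a)] If $\lambda<\lambda_c$, then $Q_n=\mathcal O(n^{-1})$ and $R_n=1-\mathcal O(n^{-1/2})$. No sequence of tests of $P_0$ against $\Sigma(L)$ has level and maximal type II error both tending to zero.
\item[(b)] If $\lambda>\lambda_c$, then $\liminf Q_n>0$ and $\limsup R_n<1$. There are tests whose level and maximal type II error are exponentially small in $n$.
\item[(c)] If $s\le2$, then $\lambda_c=0$. If $s>2$, then $\lambda_c\asymp\ell^{-2}$.
\end{enumerate}
\end{theorem}

\begin{rem}
The dichotomy between $s\le2$ and $s>2$ does not depend on the design being uniform. Let $Q_n^f$ be the analogue of $Q_n$ for a known design density with $1/a\le f\le a$, the loss being weighted by $f$. With probability at least $1/2$, rejection sampling turns $n$ observations from either design into at least $\lfloor n/a\rfloor$ from the other. Lemma \ref{lem:info}(i), which holds for both designs, then gives
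\[
Q_n^f\ge Q_{\lfloor n/a\rfloor}/(2a),\qquad Q_n\ge Q^f_{\lfloor n/a\rfloor}/(2a).
\]
Sharpness of the threshold is claimed only under (A1).

Randomness of the design is essential. On a grid of mesh $1/b$ with $n=b^d$ points, the functions $m(x)=2\pi b\langle k,x\rangle$, $k\in\mathbb Z^d$, all produce the same data. The corresponding $e^{\I m}$ are orthonormal, so $Q_n\le CnL^{-d}$ for every $s>1$.
\end{rem}

\section*{Discussion}

With a fixed regression function, circular and Euclidean regression share their rates. Once the mean direction is allowed to wind rapidly, the circular problem has a sharp sample size threshold, which is positive exactly for smoothness above two. Additional smoothness lowers the sample size $L^{d/s}$ at which estimation becomes accurate. Beyond two derivatives, it also makes the onset of estimability abrupt on that scale.

Several questions are left open. The constant $\lambda_c$ is characterized variationally in \eqref{lc}, but it is not computed for $s>2$. Nothing is proved at $\lambda=\lambda_c$, and it is not known whether the limiting risk jumps there. For $s=2$, the exponents in Theorem \ref{thm:orders}(b) do not match; a comparable gap appears in \cite{ACHZ}. The orders in Theorem \ref{thm:orders} refer to $Q_n$, and they determine $1-R_n$ only within the limits of \eqref{RQ}.

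The estimator of Proposition \ref{prop:dense} is explicit. Those attaining the second terms in Theorem \ref{thm:orders}, and those working just above $\lambda_c$, are obtained from a minimax theorem. Practical versions that do not require $s$, $L$ and $p$ would be of interest.

\begin{thebibliography}{99}\small
\bibitem[Arias-Castro et al.(2008)]{ACHZ} Arias-Castro, E., Cand\`es, E.J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36, 1726--1757.
\bibitem[Bolthausen(1989)]{Bol} Bolthausen, E. (1989). A note on the diffusion of directed polymers in a random environment. \emph{Comm. Math. Phys.} 123, 529--534.
\bibitem[Cand\`es et al.(2008)]{CCH} Cand\`es, E.J., Charlton, P.R. and Helgason, H. (2008). Detecting highly oscillatory signals by chirplet path pursuit. \emph{Appl. Comput. Harmon. Anal.} 24, 14--40.
\bibitem[Chatterjee and Zeitouni(2018)]{CZ} Chatterjee, S. and Zeitouni, O. (2018). Thresholds for detecting an anomalous path from noisy environments. \emph{Ann. Appl. Probab.} 28, 2635--2663.
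\bibitem[Di Marzio et al.(2013)]{DPT} Di Marzio, M., Panzera, A. and Taylor, C.C. (2013). Non-parametric regression for circular responses. \emph{Scand. J. Stat.} 40, 238--255.
\bibitem[Dorronsoro(1985)]{Dor} Dorronsoro, J.R. (1985). A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 21--31.
\bibitem[Fan(1953)]{Fan} Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 42--47.
\bibitem[Fanuel and Tyagi(2021)]{FT} Fanuel, M. and Tyagi, H. (2021). Recovering H\"older smooth functions from noisy modulo samples. arXiv:2112.01610.
\bibitem[Fisher and Lee(1992)]{FL} Fisher, N.I. and Lee, A.J. (1992). Regression models for an angular response. \emph{Biometrics} 48, 665--677.
\bibitem[Harris(1974)]{Har} Harris, A.B. (1974). Effect of random defects on the critical behaviour of Ising models. \emph{J. Phys. C} 7, 1671--1692.
\bibitem[Janson(2004)]{Jan} Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.
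\bibitem[Kolmogorov and Tikhomirov(1959)]{KT} Kolmogorov, A.N. and Tikhomirov, V.M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.
\bibitem[Lacoin(2010)]{Lac} Lacoin, H. (2010). New bounds for the free energy of directed polymers in dimension $1+1$ and $1+2$. \emph{Comm. Math. Phys.} 294, 471--503.
\bibitem[Mardia and Jupp(2000)]{MJ} Mardia, K.V. and Jupp, P.E. (2000). \emph{Directional Statistics}. Wiley.
\bibitem[Meil\'an-Vila et al.(2021)]{MV} Meil\'an-Vila, A., Francisco-Fern\'andez, M., Crujeiras, R.M. and Panzera, A. (2021). Nonparametric multiple regression estimation for circular response. \emph{TEST} 30, 650--672. arXiv:2001.10317.
\bibitem[Merhav(2010)]{Mer} Merhav, N. (2010). Threshold effects in parameter estimation as phase transitions in statistical mechanics. arXiv:1005.3620.
\bibitem[Nguyen et al.(2022)]{NPR} Nguyen, T.D., Pham Ngoc, T.M. and Rivoirard, V. (2022). Adaptive warped kernel estimation for nonparametric regression with circular responses. arXiv:2204.02726.
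\bibitem[Presnell et al.(1998)]{PML} Presnell, B., Morrison, S.P. and Littell, R.C. (1998). Projected multivariate linear models for directional data. \emph{J. Amer. Statist. Assoc.} 93, 1068--1077.
\bibitem[Rife and Boorstyn(1974)]{RB} Rife, D.C. and Boorstyn, R.R. (1974). Single-tone parameter estimation from discrete-time observations. \emph{IEEE Trans. Inform. Theory} 20, 591--598.
\bibitem[Stein and Wainger(2001)]{SW} Stein, E.M. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. \emph{Math. Res. Lett.} 8, 789--800.
\bibitem[Stone(1982)]{Stone} Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.
\bibitem[Yang and Barron(1999)]{YB} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.
\end{thebibliography}

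\section*{Appendix. Proofs of the results}

Four auxiliary lemmas are given first. They are followed by the proofs of the two propositions, of the upper and lower bounds in Theorem \ref{thm:orders}, and of Theorem \ref{thm:thr}.

\subsection*{Auxiliary results}

The class $\Sigma(L)$ is compact in the uniform metric modulo $2\pi$. The law of the sample is continuous in $m$ in total variation, because translation is continuous in $L^1(\mathbb T)$. Priors on $\Sigma(L)$ form a weakly compact convex set. The minimax theorem of \cite{Fan} is used in this form: if $F(\pi,y)$ is continuous and affine in the prior $\pi$, and concave in $y$ on a convex set, then $\inf_\pi\sup_yF=\sup_y\inf_\pi F$.

For a prior $\pi$, let $\mathcal F_n$ be generated by the first $n$ observations, and put
\[
G_n^{(k)}(\pi)=\E\int_D\big|\E[e^{\I km(x)}\mid\mathcal F_n]\big|^2dx,\qquad G_n=G_n^{(1)}.
\]
These quantities lie in $[0,1]$, are even in $k$ and are nondecreasing in $n$. The posterior mean shows that $G_n(\pi)$ is the largest possible $\pi$-average gain.

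Let $K_n(\pi)$ be the Kullback--Leibler divergence of the $\pi$-mixture law of $n$ observations from $P_0$. Let $\bar K_\nu(\pi)=\E K_M(\pi)$, where $M$ is Poisson with mean $\nu$. This is the corresponding divergence for a Poisson sample. The use of the chain rule in the next lemma follows \cite{YB}.

\begin{lemma}\label{lem:info}
(i) $Q_n=\inf_\pi G_n(\pi)$. (ii) For every prior,
\begin{gather}
\ell^2G_n\le K_{n+1}-K_n\le\sum_{k\ne0}|p_k|^2G_n^{(k)}\le\chi,\label{chain}\\
\ell^2(\nu-n)G_n\le\bar K_\nu\le K_n+\chi\,\E(M-n)_+.\label{pois}
\end{gather}
\end{lemma}

\begin{proof}
For (i), apply the minimax theorem to the average gain of estimators with $|\hat u|\le1$.

For (ii), the chain rule gives $K_{n+1}-K_n=\E\int_D\KL(g_x\|1)\,dx$, where $g_x(\theta)=\E[p(\theta-m(x))\mid\mathcal F_n]$. The $k$th trigonometric moment of $g_x$ is $p_k\E[e^{\I km(x)}\mid\mathcal F_n]$. Any density $g$ with trigonometric moments $g_k$ satisfies
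\[
|g_1|^2\le\KL(g\|1)\le\sum_{k\ne0}|g_k|^2 .
\]
The upper bound is the $\chi^2$ divergence. The lower bound follows from the variational formula for $\KL$ with the function $2\RE(\bar g_1e^{\I\theta})$, since the Bessel function satisfies $I_0(2y)\le e^{y^2}$. This proves \eqref{chain}. Summing it gives $\ell^2(M-n)_+G_n\le K_M\le K_n+\chi(M-n)_+$, and \eqref{pois} follows.
\end{proof}

\begin{lemma}\label{lem:coarse}
Let $\omega=\omega(m)$ be a label with finitely many values, and let $\sum_\omega e^{-H_\omega}\le1$. For each value $\omega$, let $\pi_\omega$ be the conditional prior and $\mathcal B_\omega$ a family of non-overlapping cubes in $D$. Denote by $\bar K^B_\nu$ the divergence for the part of the Poisson sample with design points in $B$. Then
\[
\bar K_\nu(\pi)\ge\sum_\omega\pi(\omega)\Big\{\sum_{B\in\mathcal B_\omega}\bar K_\nu^B(\pi_\omega)-H_\omega\Big\}.
\]
\end{lemma}

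\begin{proof}
The difference $\sum_\omega\pi(\omega)\bar K_\nu(\pi_\omega)-\bar K_\nu(\pi)$ is the mutual information between the label and the data. It is at most the entropy of the label, hence at most $\sum_\omega\pi(\omega)H_\omega$. Under $P_0$, the parts of a Poisson sample in different cubes are independent. Divergence from a product measure is at least the sum of the marginal divergences.
\end{proof}

Replacing each $\Theta_i$ by $\Theta_i-\psi(X_i)$, for a fixed function $\psi$, preserves $P_0$ and all these divergences. The functions $\psi$ will come from the construction of \cite{KT}.

For $0<t\le1$, let $b=\lfloor1/t\rfloor$ and divide $[0,bt]^d$ into $b^d$ cubes $B=x_B+[0,t]^d$. Order them so that consecutive cubes share a face. For an integer array $z=(z_{B,\alpha})_{|\alpha|\le r}$, define on each cube
\[
\psi_z(x_B+ty)=Lt^s\sum_{|\alpha|\le r}z_{B,\alpha}\,y^\alpha/\alpha!,\qquad y\in D.
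\]
Let $\mathcal Z_t$ be the set of arrays such that $|z_{B,\alpha}|\le C_0t^{-s}$ and, for consecutive cubes $B,B'$ with $e=(x_{B'}-x_B)/t$,
\[
\Big|z_{B',\alpha}-\sum_{|\alpha'|\le r-|\alpha|}z_{B,\alpha+\alpha'}\,e^{\alpha'}/\alpha'!\Big|\le C_0 .
\]
For $m\in\Sigma(L)$ with $m(0)\in[0,2\pi)$, put $z_{B,\alpha}(m)=\lfloor\partial^\alpha m(x_B)/(Lt^{s-|\alpha|})\rfloor$.

\begin{lemma}\label{lem:net}
Let $L\ge1$. For a suitable $C_0$, one has $z(m)\in\mathcal Z_t$ for all $m\in\Sigma(L)$, and $\log|\mathcal Z_t|\le C_1b^d$. For $\psi=\psi_{z(m)}$ and each $B$, the function $y\mapsto(m-\psi)(x_B+ty)$ belongs to $\Sigma(Lt^s)$. On each $B$,
\[
|m-\psi|\le CLt^s,\qquad\norm{\nabla(m-\psi)}\le CLt^{s-1}.
\]
\end{lemma}

\begin{proof}
All derivatives of $m$ of orders $0,\dots,r$ are bounded by $CL$, which gives the first constraint. The second is Taylor's formula for $\partial^\alpha m$ at $x_B$, whose remainder is at most $CLt^{s-|\alpha|}$.

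There are at most $(Ct^{-s})^C$ choices on the first cube and $C$ choices on each later one. Since $1/t\le2b$, the bound on $|\mathcal Z_t|$ follows.

The rescaled difference has its derivatives of orders $0,\dots,r$ at the origin in $[0,Lt^s)$. Those of order $r$ have H\"older constant $Lt^s$. This gives the remaining claims.
\end{proof}

For an integer $h\ge1$, divide $D$ into $h^d$ equal cubes $q$, called \emph{cells}. Given $m$ and $\psi$, write
\[
\beta_q=h^d\int_qe^{\I(m-\psi)},\qquad\beta=h^{-d}\sum_q|\beta_q|^2 .
\]
Say that $(\psi,h)$ \emph{fits} $m$ if $\psi$ is smooth on each cell and $\sum_q\int_q\norm{\nabla(m-\psi)}^2\le h^2$. Since $\cos y\ge1-y^2/2$, the quantity $1-|\beta_q|^2$ is at most the variance of $m-\psi$ on $q$. Poincar\'e's inequality on a cube of side $1/h$ then gives
\begin{equation}\label{fit}
(\psi,h)\text{ fits }m\quad\Longrightarrow\quad\beta\ge1-\pi^{-2}\ge1/2 .
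\end{equation}

\begin{lemma}\label{lem:reg}
Let $m$ have prior $\pi$. Let $\psi$ be computed from the first $n-n'$ observations and auxiliary randomness, where $1\le n'\le n$. Then
\[
G_n(\pi)\ge\frac{(\E\beta)^2}{1+h^d/(n'\ell^2)} .
\]
In particular, $Q_n\ge c\min(1,\mu L^{-d})$ for $L\ge1$.
\end{lemma}

\begin{proof}
Using the last $n'$ observations, put
\[
\hat\beta_q=\frac{h^d}{n'\ell}\sum_i\mathbf 1\{X_i\in q\}\,e^{\I[\Theta_i-\psi(X_i)]}.
\]
Given $(m,\psi)$, it has mean $\beta_q$ and variance at most $h^d/(n'\ell^2)$. For $a>0$, the estimator equal to $a\hat\beta_qe^{\I\psi}$ on $q$ has average gain at least $2a\E\beta-a^2[1+h^d/(n'\ell^2)]$. Optimizing in $a$ gives the bound.

For the last claim, take $n'=n$ and note that $(0,\lceil CL\rceil)$ fits every $m\in\Sigma(L)$. Then use \eqref{fit} and Lemma \ref{lem:info}(i).
\end{proof}

\subsection*{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
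Let $m(x)=\langle\omega,x\rangle$, with $\omega$ uniform on $[-L,L]^d$. The function $\kappa(y)=\E e^{\I\langle\omega,y\rangle}$ satisfies $\int\kappa^2=(\pi/L)^d$. Given the design, the expectation of $1-|\hat u(x)-e^{\I m(x)}|^2$ is at most
\[
2\ell\sum_i|w_i(x)\kappa(X_i-x)|-(1-\ell^2)\sum_i|w_i(x)|^2\le\frac{\ell^2}{1-\ell^2}\sum_i\kappa^2(X_i-x).
\]
It remains to average over the design and over $x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Let $1/t=\lceil(\mu L^2)^{1/(2s+d)}\rceil$, and let $\hat m$ maximize the criterion over $\{\psi_z:z\in\mathcal Z_t\}$. Put
\[
\delta(\psi)=\int_D[1-\cos(\psi-m)],\qquad Y_i(\psi)=\cos\varepsilon_i-\cos[\Theta_i-\psi(X_i)].
\]
Then $|Y_i|\le2$, $\E Y_i=\ell\delta$ and $\E Y_i^2\le2\delta$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\E e^{-\ell Y_i/4}\le e^{-\ell^2\delta/8}$. Therefore
\[
\E\max_{z}\Big\{\frac{\mu\,\delta(\psi_z)}8-\frac\ell4\sum_iY_i(\psi_z)\Big\}\le\log|\mathcal Z_t| .
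\]
Since $\hat m$ minimizes $\sum_iY_i$, Lemma \ref{lem:net} yields
\[
\E\delta(\hat m)\le2\delta(\psi_{z(m)})+8\mu^{-1}\log|\mathcal Z_t|\le C(L^2t^{2s}+\mu^{-1}t^{-d})\le C\rho^{-2s/(2s+d)}.
\]

The criterion is a sum over cubes, and the constraints link only consecutive cubes. Also, $\rho\ge1$ implies $1/t\le2n^{1/d}$, so each cube has polynomially many states. Dynamic programming along the ordering, as in \cite{CCH}, finds the maximum.
\end{proof}

\subsection*{Upper bounds in Theorem \ref{thm:orders}}

The prior is a sum of independent random fields on $\mathbb R^d$, one for each dyadic scale. Let $\varphi$ be smooth, supported in $(-2,2)^d$ and equal to $1$ on $[-1,1]^d$. Let $\gamma$ be a smooth, compactly supported density on $\mathbb R$ with distribution function $F$. For $v\in\mathbb Z^d$ and $j\ge1$, let the variables $\eta_v$ and the coordinates of the vectors $\zeta_{j,v}\in\mathbb R^d$ be i.i.d.\ with density $\gamma$. Define
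\[
W_0(x)=\sum_v\varphi(x-v)\eta_v,\qquad W_j(x)=\sum_v\varphi(x-v)\langle\zeta_{j,v},x-v\rangle .
\]
Let $F_x$ be the distribution function of $W_0(x)$. Given $J\ge0$ and $a_j\in(0,1]$ with $a_0=a_J=1$, put
\[
\xi_0(x)=2\pi F_x(W_0(x)),\qquad\xi_j(x)=a_j2^{js}W_j(2^{-j}x),\qquad\phi_j=\xi_0+\dots+\xi_j .
\]

For $u\in\mathbb Z^d$ and $x\in u+(-1,1)^d$,
\[
F_x(y)=\E F\Big(y-\sum_{v\ne u}\varphi(x-v)\eta_v\Big).
\]
Hence $F_x(y)$ is smooth in $(x,y)$ with bounded derivatives, and $\xi_0(x)$ is uniform on $[0,2\pi]$ for every $x$. For all $j\ge0$ and $|\alpha|\le r+1$, it follows that $|\partial^\alpha\xi_j|\le Ca_j2^{j(s-|\alpha|)}$. Thus, for $|\alpha|=r$,
\[
|\partial^\alpha\phi_J(x)-\partial^\alpha\phi_J(y)|\le C\sum_ja_j2^{j(s-r)}\min(1,2^{-j}\norm{x-y})\le C\norm{x-y}^{s-r},
\]
provided that either $s$ is not an integer or $\sum_ja_j\le4$. Also, $|\partial^\alpha\phi_J|\le C2^{J(s-|\alpha|)}$ for $|\alpha|\le r$.

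Under this proviso, there is a constant $L_0\ge1$ such that $m(x)=\phi_J(Nx)$ belongs to $\Sigma(L)$ whenever
\[
L\ge L_0,\qquad N=\lfloor(L/L_0)^{1/s}\rfloor,\qquad 2^J\le N .
\]
Let $\pi$ be the law of this $m$.

\begin{lemma}\label{lem:prior}
Let $N$ be a positive integer and $\Lambda=4^d$. There is a constant $c_*>0$ with the following property. Suppose that $\sigma\le1/\Lambda$ and
\[
\sigma^2\sum_{j<J}a_j^{-d}2^{jd(2-s)}\le c_*.
\]
Then, for every integer $k\ne0$ and every measurable $w:\mathbb R^d\to\mathbb C$ supported in $[0,N]^d$ with $|w|\le\sigma$,
\[
\log\E\exp\Big(\RE\int we^{\I k\phi_J}\Big)\le CN^d\sigma^22^{-Jd(s-1)} .
\]
\end{lemma}

\begin{proof}
The cubes $2^j(u+[0,1]^d)$, $u\in\mathbb Z^d$, are called cubes of level $j$. On such a cube, $\xi_j$ depends only on the variables indexed by $u+\{-1,0,1,2\}^d$. Coloring by $u$ modulo $4$ gives $\Lambda$ classes, and the restrictions of $\xi_j$ to the cubes of one class are independent.

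Suppose that finitely many real variables $Y_B$ are given, each a function of $\xi_j$ on a different cube $B$ of level $j$, with $|Y_B|\le1/\Lambda$. H\"older's inequality over the classes, as in \cite{Jan}, gives
\begin{equation}\label{color}
\log\E\exp\sum_BY_B\le\frac1\Lambda\sum_B\log\E e^{\Lambda Y_B}\le\sum_B(\E Y_B+\Lambda\E Y_B^2).
\end{equation}

For a cube $q$ of level $0$, define the deterministic functional
\[
V_{j,q}(w)=\E\Big|\int_qwe^{\I k\phi_j}\Big|^2 .
\]
Let $j\ge1$ and $q\subset2^j(u+[0,1]^d)$. For $x,y\in q$, the difference $\phi_j(x)-\phi_j(y)$ equals $a_j2^{j(s-1)}\langle\zeta_{j,u},x-y\rangle$ plus a variable independent of $\zeta_{j,u}$. The characteristic function of $\zeta_{j,u}$ is integrable and $|k|\ge1$. Hence
\begin{equation}\label{Vb}
V_{j,q}(w)\le\sigma^2\iint_{q\times q}\big|\E e^{\I k[\phi_j(x)-\phi_j(y)]}\big|\,dx\,dy\le\sigma^2\tau_j,\qquad\tau_j=Ca_j^{-d}2^{-jd(s-1)}.
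\end{equation}
The bound also holds for $j=0$, taking $C\ge1$.

It will be shown by induction that there are numbers $\theta_j\le2\Lambda$ such that, \emph{for all} $w$ as in the statement,
\begin{equation}\label{ind}
\log\E\exp\Big(\RE\int we^{\I k\phi_j}\Big)\le\theta_j\sum_qV_{j,q}(w).
\end{equation}
For $j=0$, apply \eqref{color} to $Y_q=\RE\int_qwe^{\I k\xi_0}$. These variables are centered, because $\xi_0(x)$ is uniform. This gives \eqref{ind} with $\theta_0=\Lambda$.

Assume \eqref{ind} at a level $j<J$. Condition on $\xi_{j+1}$ and apply it to the weight $we^{\I k\xi_{j+1}}$, which has the same modulus as $w$. This gives
\[
\E\exp\Big(\RE\int we^{\I k\phi_{j+1}}\Big)\le\E\exp\sum_BY_B,\qquad Y_B=\theta_j\sum_{q\subset B}V_{j,q}(we^{\I k\xi_{j+1}}),
\]
where $B$ runs over the cubes of level $j+1$. By \eqref{Vb},
\[
0\le Y_B\le y_j:=2\Lambda\,2^{(j+1)d}\sigma^2\tau_j .
\]
If $c_*$ is small enough, then $\Lambda\sum_{j<J}y_j\le\log2$, so \eqref{color} applies. Moreover,
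\[
\E Y_B^2\le y_j\E Y_B,\qquad\E V_{j,q}(we^{\I k\xi_{j+1}})=V_{j+1,q}(w).
\]
Thus \eqref{ind} holds at level $j+1$ with $\theta_{j+1}=\theta_j(1+\Lambda y_j)$. This number is at most $\Lambda\exp(\Lambda\sum_{i\le j}y_i)\le2\Lambda$, which completes the induction.

The lemma follows from \eqref{ind} and \eqref{Vb} at $j=J$, since $a_J=1$ and only $N^d$ cubes $q$ contribute.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:orders}]
Let $m$ and $m'$ be independent with law $\pi$. The divergence is at most the logarithm of the second moment of the likelihood ratio. By Parseval's identity,
\[
e^{K_{2n}}\le\E\Big(1+\sum_{k\ne0}|p_k|^2\RE\int_De^{\I k(m-m')}\Big)^{2n}\le\sup_{k\ne0}\E\exp\Big(2n\chi\RE\int_De^{\I k(m-m')}\Big).
\]
The second inequality uses that the base of the power is nonnegative, that $1+y\le e^y$, and convexity with weights $|p_k|^2/\chi$.

Condition on $m'$ and apply Lemma \ref{lem:prior} with $w(x)=\sigma e^{-\I km'(x/N)}$ on $[0,N]^d$, where $\sigma=2n\chi N^{-d}\le C\rho$. By \eqref{chain}, $Q_n\le G_n(\pi)\le K_{2n}/\mu$. Consequently, for small $\rho_0$ and $c_0$,
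\begin{equation}\label{up}
\rho^2\sum_{j<J}a_j^{-d}2^{jd(2-s)}\le c_0\quad\Longrightarrow\quad Q_n\le\frac{K_{2n}}\mu\le C\rho\,2^{-Jd(s-1)} .
\end{equation}
Let $J_1=\lfloor\log_2N\rfloor$. For $J=J_1$, the right-hand side is of order $\mu L^{-d}$.

(a) Take $a_j=1$. Let $J\le J_1$ be the largest integer for which the condition in \eqref{up} holds. If $J<J_1$, then $\rho^22^{Jd(2-s)}\ge c$, and the right-hand side of \eqref{up} is at most $C\rho^{s/(2-s)}$.

(b) Take $a_j=1/J$ for $0<j<J$. The sum in \eqref{up} is at most $J^{d+1}$. The choice $J=\min\{J_1,\lfloor(c_0\rho^{-2})^{1/(d+1)}\rfloor\}$ gives the bound.

(c) Take $J=J_1$ and $a_j=j^{-2}$ for $0<j<J$. Since $s>2$, the sum in \eqref{up} is bounded by a constant, so the condition holds for small $\rho_0$. This gives $Q_n\le C\mu L^{-d}$ and
\[
K_n\le C\mu^2L^{-d}\le CL^{-d(s-2)/s}.
\]
The claim about tests follows from Pinsker's inequality.
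\end{proof}

\subsection*{Lower bounds in Theorem \ref{thm:orders}}

\begin{lemma}\label{lem:pairs}
Consider a finite list of triples $(\psi,h,H)$, with $h^d\ge\mu$ for each triple and $\sum e^{-H}\le1$. Let $\Gamma\ge1$. Suppose that every $m\in\Sigma(L)$ is fitted by $(\psi,h)$ for some triple with
\[
2^{-12}\mu^2h^{-d}-H\ge\Gamma .
\]
Then $Q_n\ge\Gamma/\mu$.
\end{lemma}

\begin{proof}
Add to each response an independent angle with density $1+\cos\theta$. This cannot increase $G_n(\pi)$. The new errors have trigonometric moments $\tilde\ell=\ell/2$ at $k=\pm1$ and zero at $|k|\ge2$. The rest of the proof refers to this modified model.

Fix a prior and let $\nu=n/2$. Label each $m$ by the first triple satisfying the hypothesis, and condition on the label. A cell $q$ contains a Poisson number of points with mean $\bar n=\nu h^{-d}$, and $\bar n\tilde\ell^2=\mu/(8h^d)\le1$. For these points, put
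\[
Z_i=e^{\I[\Theta_i-\psi(X_i)]},\qquad U=\sum_{i\ne j}Z_i\bar Z_j .
\]
Under $P_0$, the real variable $U$ has mean $0$ and second moment $\bar n^2$. Given $m$, its mean is $\bar n^2\tilde\ell^2|\beta_q|^2$. Classifying two pairs of indices by the number of indices they share gives
\[
\E_mU^2\le\bar n^4\tilde\ell^4+4\bar n^3\tilde\ell^2+2\bar n^2\le7\bar n^2 .
\]
For any two laws $P$ and $P'$, the Cauchy--Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P\|P')$ imply
\[
(\E_PU-\E_{P'}U)^2\le2(\E_PU^2+\E_{P'}U^2)\,\KL(P\|P').
\]
Therefore $\bar K_\nu^q(\pi_\omega)\ge\bar n^2\tilde\ell^4(\E_{\pi_\omega}|\beta_q|^2)^2/16$. Summing over the cells, and using Jensen's inequality and \eqref{fit},
\[
\sum_q\bar K_\nu^q(\pi_\omega)\ge h^d\bar n^2\tilde\ell^4/64=2^{-12}\mu^2h^{-d}.
\]

Lemma \ref{lem:coarse} now gives $\bar K_{n/2}\ge\Gamma$. Since $\E(M-n)_+\le\E(M-\nu)^2/(4\nu)=1/4$, inequality \eqref{pois} gives $K_n\ge\Gamma-1/8\ge\Gamma/2$. On the other hand, \eqref{chain} gives $K_n\le2n\tilde\ell^2G_n=\mu G_n/2$. Hence $G_n(\pi)\ge\Gamma/\mu$ for every prior, and Lemma \ref{lem:info}(i) applies.
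\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:orders}]
Take $\rho_0\le1$. The term $\mu L^{-d}$ is given by Lemma \ref{lem:reg}, which settles (c).

(a) Let $b$ be an integer with $1\le b\le L^{1/s}$, and let $t=1/b$. Let $h$ be the smallest multiple of $b$ with $h\ge C_2Lb^{1-s}$. By Lemma \ref{lem:net}, $(\psi_{z(m)},h)$ fits $m$ if $C_2\ge1$ is large enough. Since $b\le L^{1/s}\le Lb^{1-s}$, one has $h\le2C_2Lb^{1-s}$ and $h^d\ge L^{d/s}\ge\mu$.

Use the list $(\psi_z,h,H)$, $z\in\mathcal Z_t$, with $H=C_1b^d$. Then
\[
2^{-12}\mu^2h^{-d}-H\ge b^d\{c\mu^2L^{-d}b^{-d(2-s)}-C_1\}.
\]
For a small enough $c_1\le1$, the term in braces is at least $1$ whenever $b\le b_*$, where
\[
b_*^d=(c_1\mu^2L^{-d})^{1/(2-s)}=c_1^{1/(2-s)}\mu\rho^{s/(2-s)}\le L^{d/s}.
\]
If $b_*\ge1$, Lemma \ref{lem:pairs} with $b=\lfloor b_*\rfloor$ gives $Q_n\ge b^d/\mu\ge c\rho^{s/(2-s)}$. If $b_*<1$, then $\mu^2L^{-d}\le C$. Since $1/(2-s)>1$, in this case
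\[
\rho^{s/(2-s)}=\mu^{-1}(\mu^2L^{-d})^{1/(2-s)}\le C\mu L^{-d},
\]
and the bound already obtained suffices.

(b) Here the two terms in the braces above would have the same scaling. The argument exploits the fact that a Lipschitz gradient is nearly affine at some scale, a form of the theorem of \cite{Dor}.

Extend $g=\nabla m/L$ to $\mathbb R^d$ so that it is $C$-Lipschitz and supported in a fixed ball. For $t=2^{-j}$, $j\ge0$, let $\Pi_t$ be the projection in $L^2(D)$ onto the fields that are affine on each dyadic cube of side $t$. Split the Fourier transform of $g$ at frequency $1/t$, and apply Poincar\'e's inequality twice to the low-frequency part. This gives
\[
\norm{g-\Pi_tg}_{L^2(D)}^2\le C\int\min(1,t^4\norm y^4)\,\norm{\hat g(y)}^2dy .
\]
Multiplying by $t^{-2}$ and summing over $j$,
\begin{equation}\label{dor}
\sum_{j\ge0}4^j\norm{g-\Pi_{2^{-j}}g}_{L^2(D)}^2\le C\int\norm y^2\norm{\hat g(y)}^2dy\le C .
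\end{equation}

Let $a\in(0,1/2]$, $J=\lceil a^{-2}\rceil$ and $j_1=\lfloor\log_2(a\sqrt L)\rfloor$. Suppose first that $j_1\ge J$. By \eqref{dor}, there is $t=2^{-j}$, with $j_1-J<j\le j_1$, such that $\norm{g-\Pi_tg}_{L^2(D)}\le Cat$.

On a cube $B$ of side $t$, let $z_B=(z_{B,\alpha}(m))_{|\alpha|=1}$. Since $\norm{g-tz_B}\le Ct$ on $B$,
\[
\Pi_tg(x_B+ty)=t[z_B+T_B(y)],
\]
where $T_B$ is affine with coefficients bounded by $C$. Round these coefficients to multiples of $a$. The result is a piecewise affine field $\tilde g$, with slopes bounded by $C$ and $\norm{g-\tilde g}_{L^2(D)}\le Cat$.

By Lemma \ref{lem:net}, for each $j$ there are at most $\exp\{Ct^{-d}\log(1/a)\}$ possible fields $\tilde g$. There are $J$ values of $j$, and $\log J\le C\log(1/a)$. So the weights $H=C't^{-d}\log(1/a)$ satisfy $\sum e^{-H}\le1$ for a large enough constant $C'$.

Let $h$ be the smallest multiple of $1/t$ with $h\ge C_3Lat$, where $C_3\ge1$. From $1/t\le a\sqrt L$ it follows that $1/t\le\sqrt L\le Lat$. Hence $C_3\sqrt L\le h\le2C_3Lat$ and $h^d\ge\mu$. On a cell with center $x_q$, define $\psi(x)=L\langle\tilde g(x_q),x\rangle$. Then
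\[
\Big(\sum_q\int_q\norm{\nabla(m-\psi)}^2\Big)^{1/2}\le CL(at+1/h)\le Ch(C_3^{-1}+C_3^{-2}),
\]
so $(\psi,h)$ fits $m$ if $C_3$ is large enough. As $\mu^2L^{-d}=\rho^2$,
\[
2^{-12}\mu^2h^{-d}-H\ge t^{-d}\{c\rho^2a^{-d}-C'\log(1/a)\}.
\]

Choose $a^d=c_1\rho^2/\log(1/\rho)$, with $c_1$ small and $\rho_0\le c_1$. Then $\log(1/a)\le4\log(1/\rho)$, and the term in braces is at least $1$. Lemma \ref{lem:pairs} applies with $\Gamma=2^{d(j_1-J+1)}\ge(a\sqrt L)^d2^{-dJ}$. It gives
\[
Q_n\ge a^d2^{-dJ}/\rho\ge e^{-CJ}.
\]

If instead $j_1<J$, then $a\sqrt L<2^J$. In this case $\mu L^{-d}=\rho L^{-d/2}\ge a^{2d}2^{-dJ}\ge e^{-CJ}$, and Lemma \ref{lem:reg} gives $Q_n\ge ce^{-CJ}$. Finally, $J\le C[\rho^{-2}\log(1/\rho)]^{2/d}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:thr}}

In the proofs of (a) and (b), constants may also depend on $p$ and $\lambda$, but not on $n$ or on the prior. Define
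\begin{equation}\label{lc}
\Delta(\lambda,L)=\inf_{\pi\text{ on }\Sigma(L)}\bar K_{\lambda L^{d/s}}(\pi),\qquad
\lambda_c=\sup\Big\{\lambda\ge0:\ \sup_{L\ge1}\Delta(\lambda,L)<\infty\Big\}.
\end{equation}
The function $\Delta$ is nondecreasing in $\lambda$.

Let $L\ge L_1\ge1$, $t=(L_1/L)^{1/s}$ and $b=\lfloor1/t\rfloor$. Consider a Poisson sample with mean size $\lambda L^{d/s}$, and condition on the label $z(m)$. On a cube $B$, subtract $\psi_{z(m)}$ from the responses and rescale $B$ to $D$. By Lemma \ref{lem:net}, the result is a Poisson sample with mean size $\lambda L_1^{d/s}$ and regression function in $\Sigma(L_1)$. Lemma \ref{lem:coarse} gives
\begin{equation}\label{super}
\Delta(\lambda,L)\ge b^d\{\Delta(\lambda,L_1)-C_1\}.
\end{equation}
Thus $\Delta(\lambda,\cdot)$ either stays below $C_1$ or grows at least like $L^{d/s}$.

\begin{proof}[Proof of (a)]
Take $\lambda'\in(\lambda,\lambda_c)$ and $\nu=\lambda'L^{d/s}$. For each $L$ there is a prior with $\bar K_\nu\le C$. Since $\nu-n\ge cn$ for large $n$, inequality \eqref{pois} gives $Q_n\le C/n$. The bound on $R_n$ follows from \eqref{RQ}.

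Also, $K_n\Pr(M\ge n)\le\bar K_\nu$ and $\Pr(M\ge n)\to1$, so $K_n$ is bounded. By the Bretagnolle--Huber inequality, the two errors of any test sum to at least $e^{-K_n}/2$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $\lambda'\in(\lambda_c,\lambda)$, and fix $L_1$ with $\Delta(\lambda',L_1)>C_1+3$. Let $t$ and $b$ be as above, so that $b^d\ge cn$ for large $n$.

\emph{Testing.} Recall that $\KL(P\|P_0)=\sup_g\{\E_Pg-\log\E_0e^g\}$, the supremum being over bounded $g$. By the minimax theorem, there is a bounded function $g$ of a Poisson sample with mean size $\lambda'L_1^{d/s}$ such that
\[
\E_0e^g=1,\qquad\E_mg\ge C_1+2\quad\text{for all }m\in\Sigma(L_1).
\]
Draw $M$ from the Poisson law with mean $\lambda'L^{d/s}$, and use the first $M$ observations. The event $M>n$ has exponentially small probability, and on it the test accepts.

Let $g_{B,z}$ be the value of $g$ on the rescaled data in $B$, after subtracting $\psi_z$. Reject when
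\[
\max_{z\in\mathcal Z_t}\sum_Bg_{B,z}>(C_1+1)b^d .
\]
By Markov's inequality and a union bound, the level is at most $e^{-b^d}$. Under $m$, the variables $g_{B,z(m)}$ of the Poisson sample are independent and bounded, with means at least $C_1+2$. By Hoeffding's inequality, the type II error is at most $Ce^{-cn}$.

\emph{Estimation of some harmonic.} Let $n_1=\lceil\lambda'L^{d/s}\rceil$ and $n'=n-n_1$, so that $n'\ge cn$. By \eqref{super} and \eqref{pois}, every prior satisfies
\[
K_{n_1}\ge3b^d-\chi\sqrt{n_1}\ge cn
\]
for large $n$. By \eqref{chain}, $\sum_{k\ne0}|p_k|^2G_{n_1}^{(k)}\ge c$. Since $\sum_k|p_k|^2<\infty$, there are constants $k_0$ and $\delta\in(0,1]$ such that $G_{n_1}^{(k)}(\pi)\ge\delta$ for some $1\le k\le k_0$.

Let $m'$ be drawn from the posterior given $\mathcal F_{n_1}$, and put $\phi=m-m'\in\Sigma(2L)$. Given $\mathcal F_{n_1}$, the functions $m$ and $m'$ are independent with the same law. Hence
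\begin{equation}\label{harm}
\E\int_De^{\I k\phi}=G_{n_1}^{(k)}(\pi)\ge\delta .
\end{equation}

\emph{Passage to the first harmonic.} Divide $D$ into at most $Cn$ equal cubes $B$ of side $t'$. By Taylor's formula, they can be taken so small that
\[
|\phi(x_B+t'y)-P_B(y)|\le\delta/(4k_0),\qquad y\in D,
\]
for polynomials $P_B$ of degree at most $r$. For such a polynomial $P$, let $\norm P$ be the sum of the absolute values of its nonconstant coefficients. The van der Corput estimate of \citet[Proposition 2.1]{SW}, applied to a cube, states that
\[
\Big|\int_De^{\I P(y)}dy\Big|\le C_{d,r}\norm P^{-1/r}.
\]
Choose a constant $T$ with $C_{d,r}T^{-1/r}\le\delta/4$, and call $B$ good if $\norm{P_B}\le T$. On any other cube, the average of $e^{\I k\phi}$ has modulus at most $\delta/2$. By \eqref{harm}, the expected proportion of good cubes is at least $\delta/2$.

Subdivide every cube into the same constant number of equal cells, so that $P_B$ oscillates by at most $1/2$ on each cell of a good cube. On these cells $\phi$ oscillates by at most $1$. With $\psi=m'$, they satisfy $|\beta_q|^2\ge\cos1>1/2$. Hence $\E\beta\ge\delta/4$, while the total number of cells is $h^d\le Cn$.

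Lemma \ref{lem:reg} now gives $G_n(\pi)\ge c$ for every prior. By Lemma \ref{lem:info}(i), $Q_n\ge c$. By \eqref{RQ}, $R_n\le1-c/2$.
\end{proof}

\begin{proof}[Proof of (c)]
Along the sequences considered, $L\to\infty$ and $\rho\to\ell^2\lambda$. If $\ell^2\lambda$ exceeds a constant $C$, Proposition \ref{prop:dense} gives $\limsup R_n<1$. By (a), $\lambda_c\le C/\ell^2$. In particular, $\lambda_c$ is finite.

If $s\le2$, Theorem \ref{thm:orders} gives $\liminf Q_n>0$ for every $0<\lambda<\rho_0/\ell^2$. By (a), no such $\lambda$ is smaller than $\lambda_c$, so $\lambda_c=0$.

If $s>2$, Theorem \ref{thm:orders} gives $Q_n\to0$ for every such $\lambda$. By (b), no such $\lambda$ exceeds $\lambda_c$, so $\lambda_c\ge\rho_0/\ell^2$.
\end{proof}

\end{document}
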